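# On the Limits of Drift Corrections for Locally Adaptive Sampling of ReLU Network Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers for Bayesian neural networks often adapt their step sizes to the gradient. Rensmeyer and Niggemann showed that Preconditioned Stochastic Gradient Langevin Dynamics (PSGLD) and related methods are biased for this reason, and proposed to repair them by rescaling their correction term. But how much can a correction achieve on a ReLU network? We study this at full batch size and in the limit of vanishing step sizes.

First, suppose that the gradient grows at most polynomially and that the normal component of the PSGLD metric jumps across a kink of the posterior. In any dimension, every drift of mean square $B$ then leaves a total variation bias of at least $c/(1+B)$, where $c$ depends on the posterior and the stability constant. This order is attained for one-dimensional piecewise Gaussian posteriors.

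Second, more data need not remove the bias of the rescaled method when its correction is computed by automatic differentiation. For the offset of one ReLU neuron with exponential inputs and Gaussian noise, the posterior becomes Gaussian, while the sampled distribution becomes two half-Gaussians with random weights. The bias vanishes if and only if the stability constant tends to infinity. When that constant tends to zero, we find the law of the weights in closed form. At one noise level it is the arcsine law.

## 1 Introduction

Uncertainty estimates from a Bayesian neural network are only as reliable as the posterior samples behind them. To cope with badly scaled gradients, PSGLD (Li et al., 2016) and its relatives (Yu et al., 2023) borrow the adaptive step sizes of modern optimizers. Riemannian Langevin dynamics permits this at the price of a correction term $\Gamma$ in the drift (Patterson and Teh, 2013; Ma et al., 2015).

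Rensmeyer and Niggemann (2024) observed that these algorithms compute only the fraction $1-\alpha$ of $\Gamma$, where $\alpha$ is the decay rate of their moving average. They derived the resulting bias in one dimension. They concluded that dividing the computed term by $1-\alpha$ restores the posterior as the step size vanishes, so that only its cost remains a problem.

That conclusion tacitly requires a continuous metric. On a ReLU network, the gradient jumps whenever a neuron switches on for some training point, and the metric jumps with it. One might expect this to be harmless. Each jump comes from one of $N$ data points, whereas the gradient is typically of order $\sqrt N$. Our main research question is therefore:

*Does the rescaled algorithm sample a ReLU posterior accurately, at least for large data sets?*

We also ask a more general question:

*How small can any corrective drift make the bias?*

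## 2 Background: Adaptive Langevin Sampling

We write $p$ for the posterior density, $u=\log p$ and $g=\nabla u$. At kinks, derivatives are given one-sided values. The total variation distance is denoted by $\mathrm{TV}$, and $c,C$ are positive constants that may change between lines.

### 2.1 The Algorithms

All methods in this paper start at a fixed $\theta_0\in\mathbb R^d$ and iterate

$$\theta_{n+1}=\theta_n+\frac\epsilon2\,b_n+\sqrt{\epsilon G_n}\;\xi_n. \tag{1}$$

The drift $b_n$ may depend on $\epsilon$, on the whole past and on extra randomness. The standard normal vector $\xi_n$ is independent of all of these. The metric is built from

$$V_n=\alpha V_{n-1}+(1-\alpha)h(\theta_n),\qquad V_{-1}=0,\quad 0\le\alpha<1,$$

and a stability constant $\lambda>0$.

* **PSGLD** uses $h=g\odot g$ and $G_n=\mathrm{diag}\big(1/(\lambda+\sqrt{V_n})\big)$.
* The **Monge metric**, which we consider only for $d=1$, uses $h=g$ and $G_n=1/(1+V_n^2/\lambda^2)$. Its usual hyperparameter is $\beta=1/\lambda$.

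Replacing $V_n$ by $h(\theta)$ defines $G(\theta)$. In one dimension,

$$G\propto e^{-\psi_\lambda(g)},\qquad \psi_\lambda(w)=\log(\lambda^r+|w|^r),$$

with $r=1$ for PSGLD and $r=2$ for the Monge metric.

A *run* is a sequence of step sizes $\epsilon\to0$ and iteration counts $T$ with $\epsilon T\to\infty$. We put $\langle A_n\rangle=T^{-1}\sum_{n<T}\mathbb E A_n$. An algorithm *samples $\mu$* along a run if $\langle f(\theta_n)\rangle\to\int f\,d\mu$ for all bounded continuous $f$.

### 2.2 The Proposed Repair

The *rescaled algorithm* of Rensmeyer and Niggemann differentiates $G_n$ with respect to $\theta_n$, holding $V_{n-1}$ fixed, and divides the result by $1-\alpha$. In one dimension this gives $b_n=G_n(g(\theta_n)+\kappa_n)$, where

$$\kappa_n=-\frac{G_n\,g(\theta_n)g'(\theta_n)}{\sqrt{V_n}}\ \ \text{(PSGLD)},\qquad \kappa_n=-\frac{2G_nV_n\,g'(\theta_n)}{\lambda^2}\ \ \text{(Monge)}. \tag{2}$$

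Here $0/0=0$, and $g'$ is the pointwise derivative that automatic differentiation returns.

## 3 Convergence Analysis of Corrected Algorithms at Kinks

It is classical that a diffusion with a discontinuous coefficient needs a local time term at the interface to keep a continuous equilibrium density (see Lejay, 2006; Tupper and Yang, 2012). This section gives a quantitative form of that principle for the discrete algorithms, including their moving averages.

### 3.1 A Lower Bound for Every Corrective Drift

We say that the PSGLD metric *jumps across a kink* at $\theta^\circ$ if, on some open neighborhood $O$ of $\theta^\circ$, the following hold:

* There is a $C^3$ function $q$ with $q(\theta^\circ)=0$ and $\nabla q\ne0$.
* There are continuous functions $g_\pm$ with $g=g_\pm$ on $\{\pm q>0\}$.
* The normal components $a_\pm=\nabla q^{\mathsf T}\mathrm{diag}\big(1/(\lambda+|g_\pm|)\big)\nabla q$ differ at $\theta^\circ$.

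In one dimension this just says that $|g|$ has a jump.

**Theorem 1.** *Let $p$ be positive and continuous on $\mathbb R^d$, let $g$ grow at most polynomially, and let the PSGLD metric jump across a kink. There is $c>0$, depending only on $p$ and $\lambda$, with the following property. If (1) samples $\mu$ along a run, with the PSGLD metric and any drift satisfying $\limsup\langle|b_n|^2\rangle\le B<\infty$, then*

$$\mathrm{TV}(\mu,p)\ge\frac{c}{1+B}.$$

The proof is in Appendix A.2. It places no restriction on the cost of computing the drift.

### 3.2 The Density Sampled by the Rescaled Algorithm

Call a one-dimensional posterior *piecewise Gaussian* if $u$ is continuous and consists of finitely many strictly concave quadratic pieces, joined at points $z_k$. With a Gaussian likelihood and prior, the conditional posterior of any single parameter of a fully connected ReLU network has this form.

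**Theorem 2.** *Let $p$ be piecewise Gaussian. For both metrics and along every run:*

*(a) The rescaled algorithm samples*

$$\mu(\theta)\propto p(\theta)\exp\Big(\sum_{z_k\le\theta}\big[\psi_\lambda(g(z_k+))-\psi_\lambda(g(z_k-))\big]\Big). \tag{3}$$

*(b) If $\kappa$ is bounded with finitely many discontinuities, the drift $b_n=G_n(g+\kappa)(\theta_n)$ samples $\mu\propto p\,G^{-1}\exp(\int^\theta\kappa)$.*

*Moreover, for PSGLD there is $C=C(p,\lambda,\alpha)$ such that, for every $B\ge C$, some drift has $\limsup\langle b_n^2\rangle\le B$ and $\mathrm{TV}(\mu,p)\le C/B$.*

The proof is in Appendix A.3. The last statement shows that the dependence on $B$ in Theorem 1 is optimal. Neither theorem says whether the bias matters for large $N$, so we turn to that next.

## 4 Evaluation on a Single Neuron

### 4.1 The Setup

We take $N$ independent observations

$$y_i=\max(x_i+\theta_*,0)+Y_i,\qquad x_i\sim\mathrm{Exp}(1),\quad Y_i\sim\mathcal N(0,\sigma^2),\quad\theta_*=-1,$$

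with noise independent of the inputs and $\sigma>0$ known. The offset $\theta$ has a standard normal prior, and the model is well specified.

Let $p_N$ be the posterior, $\hat\theta_N$ a global mode, and $\varphi_N$ the density of $\mathcal N(\hat\theta_N,e\sigma^2/N)$. Let $\mu_N$ be the density (3) with stability constant $\lambda_N>0$. Thus the step size tends to zero first, and $N$ grows afterwards. Probabilities in this section refer to the data.

### 4.2 Results

**Theorem 3.** *Use either metric and any $\alpha\in[0,1)$, and let $\lambda_N\to\lambda\in[0,\infty]$. There are random weights $w_N\in(0,1)$ such that, in probability,*

$$\mathrm{TV}(p_N,\varphi_N)\to0,\qquad \mathrm{TV}\Big(\mu_N,\;2\varphi_N\big[w_N\mathbf 1_{\theta>\hat\theta_N}+(1-w_N)\mathbf 1_{\theta<\hat\theta_N}\big]\Big)\to0 .$$

*The log-odds $\log\frac{w_N}{1-w_N}$ converge in law to a real random variable $S$, and hence*

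$$\mathrm{TV}(\mu_N,p_N)\ \Rightarrow\ \tfrac12\tanh(|S|/2).$$

*(a) If $\lambda=\infty$, then $S=0$.*

*(b) If $\lambda<\infty$, then $S$ has no atoms, so the limiting bias is almost surely positive.*

*(c) If $\lambda=0$, then*

$$\mathbb P(S\le rs)=\frac12+\frac1\pi\arctan\frac{\sinh(\rho s)}{\sin(\pi\rho)}, \tag{4}$$

*where*

$$\rho=\frac{\pi}{\pi+2J},\qquad J=\int_0^\infty\frac{1-e^{-\sigma^2k^2/2}}{k^2+(1-e^{-\sigma^2k^2/2})^2}\,dk .$$

Passing to subsequences shows that the bias tends to zero in probability if and only if $\lambda_N\to\infty$. There is also a noise level with $J=\pi/2$. For PSGLD at that level and $\lambda_N\to0$, the share of samples to the right of the mode obeys the arcsine law

$$\mathbb P(w_N\le w)\to\tfrac2\pi\arcsin\sqrt w,$$

although its correct value tends to $1/2$.

The proofs are in Appendices A.4–A.6, and the idea is as follows. A typical kink changes $\log G$ by about $N^{-1/2}$. Near the mode, however, the gradient passes through zero, and a few kinks change $\log G$ by amounts of order one. These kinks lie in an interval of width about $1/N$, which has negligible posterior mass. But by (3), their factors multiply the density on the entire half-line beyond them.

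**Corollary 4.** *In this model, use the PSGLD metric with bounded $\lambda_N$.*

*(a) With no correction, the total variation bias converges in probability to the distance $0.302\ldots$ between the standard normal density and $\frac12|s|e^{-s^2/2}$.*

*(b) With the damped correction $\kappa=-\mathrm{sign}(g)\,g'/(N^{1/4}+|g|)$ in Theorem 2(b), the bias tends to zero in probability.*

For illustration, take PSGLD with $\sigma=1$ and $\lambda_N\to0$. Numerical integration gives $J\approx1.15$ and $\rho\approx0.58$. By (4), the median split between the heavier and the lighter side of the mode tends to about $82:18$. With limiting probability about $0.52$, the rescaled algorithm is farther from the posterior than the uncorrected one.

## 5 Discussion and Outlook

The answer to our main question is no. Rescaling can leave a bias of order one for a single, well-specified ReLU neuron with arbitrarily much data. As for the general question, no drift of bounded mean square makes PSGLD exact under the assumptions of Theorem 1. In our example, weakening the correction near the mode does restore accuracy for large $N$.

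Earlier work on kinks concerns samplers with a constant metric. There, kinks raise the rejection rate of Hamiltonian Monte Carlo (Dinh et al., 2024) and complicate the error analysis of unadjusted Langevin sampling (Johnston and Sabanis, 2023), but the target is recovered as the step size vanishes. Euler schemes with discontinuous diffusion coefficients were studied by Yan (2002). To our knowledge, the trade-off in Theorem 1 and the large-sample bias in Theorem 3 are new.

For $\lambda=0$, the variable $S/r$ is formally the principal value of $\int ds/X_s$ along a Lévy process $X$. Such functionals were studied by Biane and Yor (1987), Fitzsimmons and Getoor (1992) and Bertoin (1995). We borrow from this literature the idea that the Fourier transform turns the potential $1/x$ into a first-order differential equation. The version for a whole transient path that we need is derived below.

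Our results do not dispute the repair for smooth posteriors. Theorem 3 concerns one model and says nothing about steps long enough to cross many kinks at once. Theorem 1 does not cover Metropolis corrections, reweighting (Leimkuhler et al., 2025), position-dependent friction (Leimkuhler and Whalley, 2026), or drifts whose mean square diverges as $\epsilon\to0$. How large the bias is when many ReLU parameters are sampled jointly remains open.

## Appendix A: Derivations

### A.1 Derivation of Two Limits at Vanishing Step Size

**Lemma 5.** *Let $g$ grow at most polynomially, and let $\limsup\langle|b_n|^2\rangle<\infty$ along a run.*

*(a) For $f\in C_c^3$, we have $\langle\mathrm{tr}(G_n\nabla^2f(\theta_n))+b_n\cdot\nabla f(\theta_n)\rangle\to0$.*

*(b) If $g$ is continuous at every point of a compact set $\mathcal K$, then $\langle\min(1,|V_n-h(\theta_n)|)\mathbf 1_{\mathcal K}(\theta_n)\rangle\to0$. Hence $\langle|G_n-G(\theta_n)|\mathbf 1_{\mathcal K}(\theta_n)\rangle\to0$.*

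*Proof.* (a) Both metrics are bounded. With $\Delta=\theta_{n+1}-\theta_n$, the remainder of the second-order Taylor expansion of $f$ is at most

$$C\min(|\Delta|^2,|\Delta|^3)\le C(\epsilon^2|b_n|^2+\epsilon^{3/2}|\xi_n|^3).$$

Taking expectations and summing over $n$ shows that the average in (a) is $O(1/(\epsilon T)+\sqrt\epsilon)$.

(b) We have $\langle|\theta_n-\theta_{n-k}|\mathbf 1_{n\ge k}\rangle\le Ck\sqrt\epsilon$. By Markov's inequality and a union bound, $|\theta_n-\theta_{n-k}|\le\epsilon^{1/4}k^3$ holds for all $k\le n$, outside events of average probability $O(\epsilon^{1/4})$.

Let $\omega(t)=\sup\{|h(x)-h(y)|:x\in\mathcal K,\ |x-y|\le t\}$. This function grows at most polynomially and tends to zero with $t$. Outside the exceptional events, $\theta_n\in\mathcal K$ implies

$$|V_n-h(\theta_n)|\le C\alpha^{n+1}+\sum_{k\ge1}\alpha^k\omega(\epsilon^{1/4}k^3).$$

The average of the right side tends to zero by dominated convergence. ∎

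### A.2 Derivation of the Lower Bound

Choose $0\le\eta\in C_c^\infty(O)$ with $\eta(\theta^\circ)>0$, supported where $a_+-a_-$ has one sign. Let $\chi$ be a smooth probability density supported in $(1,2)$. Define $H$ by $H''(s)=\chi(s)-\chi(-s)$ and $H=0$ on $(-\infty,-2]$. Then $H$ is bounded and $H'$ vanishes outside $[-2,2]$.

For $0<\delta\le1$, put $f=\delta\,\eta\,H(q/\delta)$ and $A=\operatorname{supp}\eta\cap\{|q|\le2\delta\}$. Then

$$|\nabla f|\le C(\mathbf 1_A+\delta),\qquad \nabla^2f=\delta^{-1}\eta H''(q/\delta)\,\nabla q\nabla q^{\mathsf T}+O(\mathbf 1_A+\delta).$$

The function $F_\delta=\delta^{-1}\eta H''(q/\delta)\nabla q^{\mathsf T}G\nabla q$ is bounded by $C/\delta$. It is continuous, since its support avoids $\{q=0\}$. Since $A$ is closed, $\limsup\langle\mathbf 1_A(\theta_n)\rangle\le\mu(A)$. Lemma 5 and the Cauchy–Schwarz inequality therefore give

$$\Big|\int F_\delta\,d\mu\Big|\le C\sqrt{(1+B)(\mu(A)+\delta)}.$$

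By the coarea formula, as $\delta\to0$,

$$\int F_\delta\,p\,d\theta\to\int_{\{q=0\}}\frac{\eta\,p\,(a_+-a_-)}{|\nabla q|}\ne0 .$$

Write $t=\mathrm{TV}(\mu,p)$, so that $\mu(A)\le t+C\delta$. There are thus $c_0,\delta_0,C>0$, depending only on $p$ and $\lambda$, such that

$$c_0\le Ct/\delta+C\sqrt{(1+B)(t+\delta)}\qquad\text{for }\delta\le\delta_0 .$$

Take $\delta=c_1/(1+B)$ with $c_1\le\min(1,\delta_0)$. If $t\le c_1\delta$, the right side is at most $Cc_1+C\sqrt{2c_1}$. For small $c_1$ this is less than $c_0$. Hence $t\ge c_1^2/(1+B)$, which proves Theorem 1. ∎

### A.3 Derivation of the Sampled Density in One Dimension

We treat both parts of Theorem 2 together. In (b), set $\kappa_n=\kappa(\theta_n)$. In (a), set $\kappa=-\psi_\lambda'(g)g'$. The terms (2) are uniformly bounded, because $V_n\ge(1-\alpha)g(\theta_n)^2$ for PSGLD and $2G_n|V_n|\le\lambda$ for the Monge metric.

**Moments.** For some $a>0$ we have $\theta_nb_n\le G_n(C-a\theta_n^2)$ and $|b_n|\le CG_n(1+|\theta_n|)$. Expanding the fourth power in (1) gives, for small $\epsilon$,

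$$\mathbb E\theta_{n+1}^4\le\mathbb E\theta_n^4+\epsilon\,\mathbb E[G_n(C-a\theta_n^4)].$$

Hence $\langle G_n\theta_n^4\rangle\le C$. Both metrics satisfy $1/G_n\le C(1+\sum_{k\le n}\alpha^k\theta_{n-k}^2)$, so

$$\langle\theta_n^2\rangle^2\le\langle G_n\theta_n^4\rangle\langle1/G_n\rangle\le C(1+\langle\theta_n^2\rangle).$$

It follows that $\langle\theta_n^2\rangle$, $\langle b_n^2\rangle$ and $\langle1/G_n\rangle$ are bounded.

**Absence of atoms.** Any subsequence has a further subsequence along which $\langle f(\theta_n)\rangle$, $\langle G_nf(\theta_n)\rangle$ and $\langle b_nf(\theta_n)\rangle$ converge for all $f\in C_c$. The limits define a probability measure $\mu$, a finite measure $\nu$ and a finite signed measure $\nu_b$.

Lemma 5(a) gives $\nu''=\nu_b'$ in distributions, so $\nu'=\nu_b+j$ for a constant $j$. Thus $\nu$ has a locally bounded density. Cauchy–Schwarz gives $(\int f\,d\mu)^2\le C\int f^2d\nu$, so $\mu$ has no atoms.

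**Identification.** The kinks, the zeros of $g$ and the discontinuities of $\kappa$ form a finite set, which is $\mu$-null. On compact sets avoiding it, Lemma 5(b) lets us replace $G_n,\kappa_n$ by $G(\theta_n),\kappa(\theta_n)$. Also, $G_n$ and $b_n$ are bounded while $\theta_n$ lies in a bounded set. Therefore $\nu=G\mu$ and $\nu_b=(g+\kappa)\nu$.

Both $\nu$ and $\nu_b$ are integrable, which forces $j=0$. So $\nu\propto p\exp(\int^\theta\kappa)$. This determines $\mu$ independently of the subsequence and proves (b). For (a), note that $\psi_\lambda(g(\theta))-\int^\theta\psi_\lambda'(g)g'$ equals the sum of jumps in (3), up to a constant.

**Sharpness.** For small $\delta$, replace $\log G$ by its linear interpolation on each interval $[z_k-\delta,z_k+\delta]$. Call the resulting continuous function $\log\tilde G$, and take $\kappa=(\log\tilde G)'$. Then $\mu\propto p\tilde G/G$. The ratio $\tilde G/G$ is uniformly bounded and equals one outside the intervals. Hence $\mathrm{TV}(\mu,p)$ and the $\mu$-mass of the intervals are $O(\delta)$.

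For PSGLD, $|b_n|\le C$ outside the intervals and $|b_n|\le C/\delta$ inside. So $\limsup\langle b_n^2\rangle\le C/\delta$, and we take $\delta=C/B$. ∎

### A.4 Derivation of the Limit for a Random Walk

Let $\tau_j\sim\mathrm{Exp}(1)$ and $Y_j\sim\mathcal N(0,\sigma^2)$ be independent. Under $\mathbb P_x$, set $X_0=x$ and

$$W_j=X_{j-1}-\tau_j,\qquad X_j=W_j+Y_j,\qquad D_j^\ell=\psi_\ell(X_j)-\psi_\ell(W_j),\qquad\ell\ge0 .$$

**Lemma 6.** *The series $S^\ell=\sum_{j\ge1}D_j^\ell$ converges almost surely, and the following hold.*

*(a) For all $x$ and all $M\ge0$ with $\ell+M\ge1$,*

$$\mathbb E_x\sup_k\Big|\sum_{j\le k}D_j^\ell\mathbf 1_{|W_j|>M}\Big|\le C(\ell+M)^{-1/2}.$$

*Also, $\mathbb E_x\sup_k|\sum_{j\le k}D^\ell_j|\le C$ for all $x$ and $\ell$.*

*(b) $\sup_x\mathbb E_x|S^{\ell'}-S^\ell|\to0$ as $\ell'\to\ell$.*

*(c) As $x\to-\infty$, $S^\ell\to0$ in probability, uniformly in $\ell$.*

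*(d) As $x\to+\infty$, the law of $S^\ell$ converges to a law without atoms.*

*Proof.* The walk $X_j$ has mean increment $-1$. Its expected number of visits to a unit interval is therefore bounded, uniformly in the interval and in $x$. Convolving with the exponential density gives

$$\sum_j\mathbb P_x(W_j\in dw)\le C\,dw. \tag{5}$$

(a) Put $\Lambda=\ell+|w|\ge1$ and $D=\psi_\ell(w+Y)-\psi_\ell(w)$. On $\{|Y|>\Lambda/2\}$,

$$|D|\le C\big(1+|Y|+\log^+(1/|w+Y|)\big).$$

This bound has a uniformly bounded fourth moment. By Cauchy–Schwarz and the Gaussian tail bound, the event contributes $O(\Lambda^{-2})$ to $\mathbb E|D|$ and to $\mathbb ED^2$.

Within distance $\Lambda/2$ of $w$, and away from zero, $|\psi_\ell'|\le C/\Lambda$ and $|\psi_\ell''|\le C/\Lambda^2$. The first bound controls $\mathbb ED^2$. For $\mathbb ED$, use the first bound when $|Y|\ge|w|$, and otherwise use the second bound and the symmetry of $Y$. We obtain

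$$\mathbb ED^2\le\frac C{\Lambda^2},\qquad|\mathbb ED|\le\frac C{\Lambda^2}+\frac C\Lambda\,\mathbb E\big[|Y|\mathbf 1_{|Y|\ge|w|}\big].$$

Both expressions integrate over $\{|w|>M\}$ to at most $C/(\ell+M)$.

Split each term of the sum into its conditional mean given $W_j$ and a martingale difference. By (5), the expected absolute sum of the means and the variance of the martingale are at most $C/(\ell+M)$. Doob's inequality gives the first claim, and the truncated series converges almost surely.

For the other terms, $|D_j^\ell|\le|D_j^0|$. By (5) and the local integrability of the logarithm, $\mathbb E_x\sum_j|D_j^0|\mathbf 1_{|W_j|\le1}\le C$. This gives the second claim and the convergence of $S^\ell$.

(b) For the terms with $|W_j|\le M$, use (5) and dominated convergence. For the rest, use (a) and let $M\to\infty$.

(c) For fixed $M$, $\mathbb P_x(\sup_jW_j\ge-M)\to0$ as $x\to-\infty$. Now use (a).

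(d) Fix $t\in\mathbb R$ and let $F(x)=\mathbb E_xe^{itS^\ell}$. Conditioning on the first step gives

$$F(x)=\int_{-\infty}^xe^{w-x}\,e^{-it\psi_\ell(w)}\,\mathbb E\big[e^{it\psi_\ell(w+Y)}F(w+Y)\big]\,dw, \tag{6}$$

so $F$ is Lipschitz.

Let $M\ge1$, $x>2M$ and $\zeta=\min\{j:X_j\le2M\}$. The probability that $W_j\le M$ for some $j\le\zeta$ is at most $\sum_j\mathbb E_x[e^{M-X_j}\mathbf 1_{X_j>2M}]\le Ce^{-M}$. By (a) and the strong Markov property,

$$|F(x)-\mathbb E_xF(X_\zeta)|\le C|t|M^{-1/2}+Ce^{-M}.$$

We use the renewal theorem for overshoots (Gut, 2009, Chapter 3). It states that a non-lattice random walk with finite negative mean has a limiting law for its first position below a fixed level, as the starting point tends to $+\infty$. Let $\nu_M$ be this limit for $X_\zeta$.

Letting first $x$ and then $M$ tend to infinity shows that $\phi(t)=\lim_{x\to\infty}F(x)$ exists. It is a locally uniform limit of the characteristic functions $t\mapsto\int F\,d\nu_M$, so it is itself a characteristic function.

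The strong Markov property also gives $|\phi(t)|\le\int|F|\,d\nu_1$. Given $X_1$, the variable $\psi_\ell(W_1)$ has a density and is independent of $S^\ell+\psi_\ell(W_1)$. Thus $S^\ell$ has a density under every $\mathbb P_x$. By the Riemann–Lebesgue lemma and dominated convergence, $\phi(t)\to0$ as $|t|\to\infty$. This excludes atoms. ∎

### A.5 Derivation of the Closed Form

Let $\ell=0$. Since $\psi_0=r\log|\cdot|$, it suffices to take $r=1$. Put $f(x)=|x|^{it}F(x)$ and let $\gamma$ be the density of $Y$. Differentiating (6) gives $f'=itf/x+\gamma*f-f$ away from zero. The function $xf$ is locally Lipschitz, also at zero, so

$$x\,(f'+f-\gamma*f)=itf$$

holds in tempered distributions. With $\hat f(k)=\int e^{-ikx}f(x)\,dx$, this becomes

$$(\Psi\hat f)'=t\hat f,\qquad\Psi(k)=ik+1-e^{-\sigma^2k^2/2}.$$

On each open half-line $\Psi$ does not vanish, so this is an ordinary linear equation for $\Psi\hat f$. Write $1/\Psi=1/(ik)+Q$. Then $|Q|\le(1-e^{-\sigma^2k^2/2})/k^2$ is integrable and $Q(-k)=\overline{Q(k)}$. Also $\int_0^\infty Q=J+iJ'$ for some real $J'$. Solving the equation gives constants $C_\pm$ with

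$$ik\hat f(k)=|k|^{-it}A(k),\qquad A(k)=C_\pm\frac{ik}{\Psi(k)}\exp\Big(t\int_0^kQ\Big)\quad(\pm k>0).$$

The function $A$ is bounded, with $A(0\pm)=C_\pm$ and $A(\pm\infty)=C_\pm e^{\pm tJ}e^{itJ'}$.

We identify these four limits by rescaling. For $v>0$, the function $f_v(x)=|x|^{it}F(vx)$ satisfies

$$ik\hat f_v(k)=|k|^{-it}A(k/v)\qquad(k\ne0).$$

By Lemma 6, $f_v\to\phi(t)x_+^{it}+x_-^{it}$ as $v\to\infty$, where $x_\pm^{it}=|x|^{it}\mathbf 1_{\pm x>0}$. As $v\to0$, $f_v\to F(0)(x_+^{it}+x_-^{it})$. Both limits hold boundedly and pointwise off zero, and hence in tempered distributions.

Let $c_t\ne0$ be the value of Euler's gamma function at $1+it$. For $\pm k>0$, the standard transforms are

$$ik\,\widehat{x_+^{it}}=c_t|k|^{-it}e^{\pm\pi t/2},\qquad ik\,\widehat{x_-^{it}}=-c_t|k|^{-it}e^{\mp\pi t/2}.$$

The limit $v\to\infty$ therefore gives $C_\pm=c_t(\phi(t)e^{\pm\pi t/2}-e^{\mp\pi t/2})$. The limit $v\to0$ gives $A(+\infty)=-A(-\infty)$, that is, $C_+e^{tJ}+C_-e^{-tJ}=0$. Together these yield

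$$\phi(t)=\frac{\cosh((J-\pi/2)t)}{\cosh((J+\pi/2)t)}. \tag{7}$$

For $|a|<b$ and $\rho=\pi/(2b)$, a standard cosine transform is

$$\frac1\pi\int_0^\infty\frac{\cosh at}{\cosh bt}\cos(st)\,dt=\frac\rho\pi\,\frac{\cos(\rho a)\cosh(\rho s)}{\cos^2(\rho a)+\sinh^2(\rho s)}.$$

For (7) we have $\cos(\rho a)=\sin(\pi\rho)$, and integrating in $s$ gives (4).

Finally, $J$ is continuous in $\sigma$, and $J\le\sigma\sqrt{\pi/2}$. As $\sigma\to\infty$, apply Fatou's lemma separately on $k>1/\sigma$ and, in the variable $\sigma^2k$, on $k<1/\sigma$. Each part has lower limit at least $\pi/2$. Hence $J=\pi/2$ for some $\sigma$. In that case (4) equals $\frac2\pi\arctan e^{s/2}$, which is the arcsine law for $w=e^s/(1+e^s)$.

### A.6 Derivation of the Results for the Neuron

Order the data so that the kinks $z_k=-x_k$ increase, and put $z_{N+1}=0$. By Rényi's representation of exponential order statistics, the variables $\tau_k=k(z_{k+1}-z_k)$ are independent $\mathrm{Exp}(1)$. They are independent of the noise. In particular,

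$$z_k=-\sum_{j=k}^N\frac{\tau_j}j=\log\frac kN+O_P(k^{-1/2}). \tag{8}$$

Let $k(\theta)$ count the kinks up to $\theta$, and put $\Xi_k=Y_1+\dots+Y_k$. The scaled gradient $X=\sigma^2g$ is

$$X(\theta)=\Xi_{k(\theta)}-U(\theta)-\sigma^2\theta,\qquad U(\theta)=\sum_{i\le k(\theta)}\big(\theta-\max(\theta_*,z_i)\big).$$

For $\theta\le\theta_*$, $U=k(\theta)(\theta-\theta_*)$. For $\theta\ge\theta_*$, $U$ lies between $k(\theta_*)(\theta-\theta_*)$ and $k(\theta)(\theta-\theta_*)$. The function $X$ jumps by $y_k=Y_k+(\theta_*-z_k)_+$ at $z_k$. It then falls by $(1+\sigma^2/k)\tau_k$ before the next kink.

Set $K=\lfloor N/e\rfloor$, $L=\lfloor N^{3/5}\rfloor$ and $I=[z_{K-L},z_{K+L}]$. By (8), the endpoints of $I$ are $\theta_*\pm(1+o_P(1))L/K$.

By (3), $\mu_N\propto p_Ne^R$. Here $R$ is the step function that vanishes at $z_{K-L}$ and has the same jumps as $\psi_\ell(X)$, with $\ell=\sigma^2\lambda_N$. Put $S_N=R(z_{K+L})$.

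**Step 1: the posterior on $I$.** Kolmogorov's inequality gives $\max_{|k-K|\le L}|\Xi_k-\Xi_K|=O_P(N^{3/10})$. Let $\tilde\theta=\theta_*+\Xi_K/K=\theta_*+O_P(N^{-1/2})$. Uniformly on $I$,

$$X(\theta)=-K(\theta-\tilde\theta)+O_P(N^{3/10}). \tag{9}$$

Integrating over an interval of length $O_P(N^{-2/5})$ gives, again uniformly on $I$,

$$u(\theta)-u(\tilde\theta)=-\frac{K(\theta-\tilde\theta)^2}{2\sigma^2}+O_P(N^{-1/10}). \tag{10}$$

**Step 2: comparison with the random walk.** Consider $X(z_{K-L})$ together with the next $2L$ falls and jumps. With probability tending to one,

$$X(z_{K-L})=\Xi_{K-L}+m,\qquad m=(K-L)\theta_*-(K-L+\sigma^2)z_{K-L}.$$

Define $m'$ by replacing $\tau_k$ with $1$ for $K-L\le k<K+L$ in this formula, using (8). Then $m-m'=O_P(\sqrt L)$.

Given all $\tau_k$, the starting value and the jumps are independent Gaussians. Shift the mean of the starting value from $m$ to $m'$, and shift the means of the jumps to zero. By Pinsker's inequality, the square of the conditional total variation distance is at most

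$$C\Big(\frac{(m-m')^2}N+\sum_{|k-K|\le L}(\theta_*-z_k)_+^2\Big)=O_P\Big(\frac LN+\frac{L^3}{N^2}\Big)=o_P(1).$$

After this shift, the starting value is independent of the falls and jumps. Removing the factors $1+\sigma^2/k$ costs a further $O(L/N)$ in total variation. Up to an error $o(1)$ in total variation, we therefore have $2L$ steps of the walk of A.4, from an independent starting point $X_0=L(1+o_P(1))$.

For this walk, $X_0\to+\infty$ and $X_{2L}\to-\infty$ in probability. If $\lambda<\infty$, Lemma 6(b)–(d) shows that $S_N$ converges to the atomless limit law with $\ell=\sigma^2\lambda$. For $\lambda=0$, this law is (4). If $\lambda=\infty$, Lemma 6(a) with $M=0$ gives $S_N\to0$.

**Step 3: the density ratio on $I$.** Lemma 6(a) gives $\sup_I|R|=O_P(1)$. By (9), with probability tending to one, $|X|$ and its left limits exceed $N^{1/3}$ at all points of $I$ with $|\theta-\tilde\theta|\ge N^{-3/5}$. Applying Lemma 6(a) with $M=N^{1/3}$ gives, uniformly over those points,

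$$R(\theta)=S_N\mathbf 1_{\theta>\tilde\theta}+o_P(1). \tag{11}$$

The excluded interval has mass $O(N^{-1/10})$ under the Gaussian in (10).

**Step 4: the tails.** The law of the iterated logarithm gives $\max_k|\Xi_k|/k^{11/20}=O_P(1)$. We first check that $|U|$ dominates this noise outside $I$. The following inequalities hold with probability tending to one.

To the right of $I$, $U\ge cN^{3/5}$, which dominates $N^{11/20}$. To the left of $I$, we have $k(\theta)^{9/20}(\theta_*-\theta)\to\infty$ in probability, uniformly over $k(\theta)\ge1$. Indeed, if $k(\theta)\ge N^{9/10}$, this quantity is at least $cN^{1/200}$. Otherwise (8) gives $\theta_*-\theta\ge c\log N$. Consequently,

$$g\ge1\ \text{ to the left of }I,\qquad g\le-1\ \text{ to the right of }I. \tag{12}$$

Combining this with (10) at the endpoints, we get outside $I$

$$u(\theta)-u(\tilde\theta)\le-cN^{1/5}-\operatorname{dist}(\theta,I).$$

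When moving away from $I$, $|X|$ increases between kinks. The sum of the jumps of $\psi_\ell(X)$ along the way is thus at most its total change. If $z$ is the nearer endpoint of $I$, then $|X(z)|\ge1$ by (9), and so

$$e^{R(\theta)-R(z)}\le e^{\psi_\ell(X(\theta))-\psi_\ell(X(z))}\le1+X(\theta)^2\le CN^2(1+\theta^2).$$

The integrals of $e^{u-u(\tilde\theta)}$ and $e^{u-u(\tilde\theta)+R}$ outside $I$ are therefore $O_P(N^2e^{-cN^{1/5}})$. Their integrals over $I$ are of exact order $N^{-1/2}$ in probability. Hence the tails are negligible for both $p_N$ and $\mu_N$.

**Conclusion.** Equations (10) and (11) now give both approximations in Theorem 3, with center $\tilde\theta$, variance $\sigma^2/K$ and $w_N=e^{S_N}/(1+e^{S_N})$. By (9) and (12), $\hat\theta_N-\tilde\theta=O_P(N^{-7/10})$. We may therefore use the center $\hat\theta_N$ and the variance $e\sigma^2/N$ instead. The distance between the two approximating densities is $|w_N-\frac12|=\frac12\tanh(|S_N|/2)$. This proves Theorem 3. ∎

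**Proof of Corollary 4.** For (a), Theorem 2(b) with $\kappa=0$ gives a density proportional to $p_N(\lambda_N+|g|)$. Put $s=\sqrt K(\theta-\tilde\theta)/\sigma$. By (9), (10) and the tail bounds of Step 4, the density of $s$ converges in $L^1$, in probability, to $\frac12|s|e^{-s^2/2}$.

For (b), let $\mu_N'$ be the density (3) with stability constant $N^{1/4}$. By Theorem 2(b), the sampled density is proportional to

$$\mu_N'\,\frac{\lambda_N+|g|}{N^{1/4}+|g|}.$$

Theorem 3(a) gives $\mathrm{TV}(\mu'_N,p_N)\to0$. For large $N$ the fraction lies in $[0,1]$. By (9) and (10), its mean under $p_N$ tends to one in probability, which proves the claim. ∎
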